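# The Largest Spectral Shifts due to Finite Rank Perturbations that Preserve a Gaussian Ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let two $N\times N$ random matrices be distributed according to the same Gaussian ensemble ($\beta=1,2,4$) and differ by a matrix of rank at most $t$. Apart from this, their joint distribution is arbitrary. We determine to leading order the largest possible value of every absolute moment, of order at least one, of their spectral shift function, as $N$ and $t$ tend to infinity at any relative rate. The answer is given by a Brownian motion absorbed at the ends of an interval of length $t$. The largest variance is asymptotic to $t^2/4$ for $1\ll t\ll\sqrt{\log N}$. For $t\gg\sqrt{\log N}$ it is asymptotic to $(4/\beta\pi^2)\log N$, twice the value for independent matrices. The crossover is found explicitly. The bound is attained by a perturbation which depends on the reference matrix and is built from two coupled Dyson Brownian motions.

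## 1 Introduction

By Weyl's interlacing rule, a Hermitian perturbation of rank $t$ changes the number of eigenvalues below any energy by at most $t$. This change is Krein's spectral shift function. For individual matrices the rule cannot be improved, since interlacing is also sufficient for such a perturbation to exist [1]. For random matrices one can ask for the statistics of the shift, and the response of the levels to a given perturbation was studied in [2, 3].

Dietz, Schanz, Smilansky and Weidenmüller [4] considered perturbations after which the matrix still belongs to the Gaussian ensemble. They examined two extreme kinds. If $t$ diagonal entries are permuted or redrawn, first-order perturbation theory gives a variance of the shift proportional to $(t/N)^{1/2}$ for $1\ll t\ll N$. If $t$ rows and columns are redrawn, which is a perturbation of rank at most $2t$, their simulations give $(2/\beta\pi^2)\log t$ plus a constant. At $t=N$ this becomes the value for two independent matrices.

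Here we ask how large the shift can be made by *any* perturbation of rank $t$ which preserves the ensemble. Two upper bounds on the variance are immediate. Weyl's rule gives $t^2$, and the known fluctuations of the counting function [5, 6] give a multiple of $\log N$. We are not aware of an earlier example with more than logarithmic growth in $t$. We shall find the optimum, including its constant, for all large $t$. It grows quadratically at first and saturates at a rank of order $\sqrt{\log N}$.

The construction draws on several known ideas. Reflection coupling of diffusions is due to Lindvall and Rogers [7], and Hsu and Sturm [8] proved its optimality in a different transport problem, with concave costs. Dyson Brownian motions were coupled through their noise in [9] and analyzed along complex characteristics in [10, 11]. Couplings which keep spectra of consecutive sizes interlaced appear in [12, 13]. What is needed here is a coupling which drives two spectra apart as fast as possible without ever violating the interlacing.

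The rest of the introduction defines the problem, states the results and lists the facts which we take from the literature.

### 1.1 Random matrices and ensemble-preserving perturbations

We use the normalization of [4]. The ensemble has density proportional to $\exp(-\beta N\operatorname{tr}H^2)$ on real symmetric, complex Hermitian or quaternion self-dual matrices, for $\beta=1,2,4$ respectively. For $\beta=4$, eigenvalues, trace and rank are counted over the quaternions. The limiting spectral density is the semicircle on $[-1,1]$. Averages are denoted by $\langle\cdot\rangle$, and $\|X\|_q=\langle|X|^q\rangle^{1/q}$.

An *ensemble-preserving perturbation of rank $t$* is a pair $(H^{(0)},H^{(t)})$ on one probability space such that each matrix is distributed according to the ensemble and
$$\operatorname{rank}\,(H^{(t)}-H^{(0)})\le t\quad\text{almost surely.}$$
The perturbation may depend on $H^{(0)}$ in any way. All three processes of [4] are ensemble-preserving.

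### 1.2 The extremal moments of the spectral shift

Let $\mathcal N^{(0)}(\lambda)$ and $\mathcal N^{(t)}(\lambda)$ count the eigenvalues not exceeding $\lambda$. A bar denotes the average over $\lambda$ uniform in $[-1,1]$. As in [4], the spectral shift and its moments are
$$\Delta=\mathcal N^{(t)}-\mathcal N^{(0)},\qquad M_p=\overline{|\Delta|^p}=\frac12\int_{-1}^1|\Delta(\lambda)|^p\,d\lambda .$$
The quantity of interest is
$$\mathcal M_p(N,t)=\sup\,\langle M_p\rangle,$$
where the supremum runs over all ensemble-preserving perturbations of rank $t$. Put
$$\sigma^2=\frac{\log N}{\beta\pi^2},\qquad V=4\sigma^2 .$$
Let $W$ be a standard Brownian motion started at $0$, and let $T_\alpha$ be its exit time from $(-\alpha,1-\alpha)$. For $0\le\alpha\le1$ and $0\le v\le\infty$ define
$$\varphi_p(\alpha,v)=\big\langle|W(v\wedge T_\alpha)|^p\big\rangle,\qquad \Phi_p(v)=\max_{0\le\alpha\le1}\varphi_p(\alpha,v).$$

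**Theorem 1.** *Fix $\beta\in\{1,2,4\}$ and $p\ge1$. If $N\to\infty$ and $t\to\infty$, at any relative rate, then*
$$\mathcal M_p(N,t)=(1+o(1))\;t^p\,\Phi_p(V/t^2).\tag{1}$$
*For $p=1,2$ the maximum is attained at $\alpha=1/2$, and*
$$\mathcal M_1(N,t)\sim t\left[\frac12-\frac4{\pi^2}\sum_{n=1,3,5,\dots}\frac{N^{-2n^2/(\beta t^2)}}{n^2}\right],\tag{2}$$
$$\mathcal M_2(N,t)\sim t^2\left[\frac14-\frac8{\pi^3}\sum_{n=1,3,5,\dots}\frac{(-1)^{(n-1)/2}}{n^3}\,N^{-2n^2/(\beta t^2)}\right].\tag{3}$$
*In particular, $\mathcal M_2\sim t^2/4$ for $1\ll t\ll\sqrt{\log N}$, and $\mathcal M_2\sim(4/\beta\pi^2)\log N$ for $t\gg\sqrt{\log N}$.*

Below saturation, maximizing the variance fixes the whole distribution of the shift.

**Theorem 2.** *Fix $\beta\in\{1,2,4\}$ and let $N,t\to\infty$ with $V/t^2\to v\in(0,\infty]$. Consider ensemble-preserving perturbations of rank $t$ with $\langle M_2\rangle\sim\mathcal M_2(N,t)$. Then the number of positive eigenvalues of $H^{(t)}-H^{(0)}$, divided by $t$, tends to $1/2$ in probability. The distribution of $\Delta(\lambda)/t$, averaged over $\lambda$ and over the ensemble, converges weakly to that of $W(v\wedge T_{1/2})$.*

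### 1.3 Known properties of the Gaussian spectra

For a spectrum $x_1<\dots<x_N$ drawn from the ensemble and $z=E+i\eta$ with $\eta>0$, let
$$g(z)=\frac1N\sum_j\frac1{x_j-z},\qquad g_{\rm sc}(z)=2\big(-z+\sqrt{z^2-1}\big).$$
Let $\delta\mathcal N(\lambda)$ be the counting function minus $N$ times the distribution function of the semicircle.

*Local law* ([14], Theorem 1.1 and Remark 1.3). *There is $\eta_0>0$ such that for all $q\ge1$, $|E|\le1$ and $0<\eta\le\eta_0$,*
$$\|g(z)-g_{\rm sc}(z)\|_q\le\frac{C_q}{N\eta}.\tag{4}$$

*Central limit theorem* ([5, 6]; [14], Theorem 1.8). *For fixed distinct $\lambda,\lambda'\in(-1,1)$, the pair $(\delta\mathcal N(\lambda),\delta\mathcal N(\lambda'))/\sigma$ converges in law to two independent standard normal variables.*

*Moment bound. For every $q\ge1$ and $N\ge2$,*
$$\sup_\lambda\|\delta\mathcal N(\lambda)\|_q\le C_q\,\sigma .\tag{5}$$
For $q=2$ this is Theorem 7 of [15]. It controls the mean as well, so for larger $q$ only centered moments have to be bounded. For the GUE the counting function is a sum of independent Bernoulli variables [16], and Bernstein's inequality applies. The other two cases follow from the identities [17], valid up to scaling,
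$$\mathrm{GUE}_N=\mathrm{even}(\mathrm{GOE}_N\cup\mathrm{GOE}_{N+1}),\qquad \mathrm{GSE}_N=\mathrm{even}(\mathrm{GOE}_{2N+1}),$$
where "even" keeps every second level. The two GOE spectra in the first identity are independent. By Jensen's inequality, the centered moments of either counting function are therefore bounded by those of their sum.

*Dyson's Brownian motion* ([16], Section 4.3; [18]). *Let $B$ be a standard Brownian motion in $\mathbb R^N$. For $\beta\ge1$ and distinct initial levels, the system*
$$dx_j=\frac{dB_j}{\sqrt{\beta N}}+\Big(\frac1{2N}\sum_{k\ne j}\frac1{x_j-x_k}-x_j\Big)ds\tag{6}$$
*has a unique strong solution, and the levels never collide. The eigenvalue distribution of the ensemble is stationary.*

## 2 The upper bound on the spectral shift

We first derive an inequality at a single energy and then average it over the spectrum. The section ends with the evaluation of $\Phi_1$ and $\Phi_2$.

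Throughout, $\psi$ is convex and $K$-Lipschitz on $[-1,1]$, and
$$\varphi_\psi(\alpha,v)=\langle\psi(W(v\wedge T_\alpha))\rangle .$$
This function is continuous on $[0,1]\times[0,\infty]$, by bounded convergence and the almost sure continuity of $T_\alpha$ at each fixed $\alpha$.

### 2.1 An inequality at a single energy

Let $\ell$ be the affine function which agrees with $\psi$ at $-\alpha$ and $1-\alpha$. On $[-\alpha,1-\alpha]$ the function $h=\ell-\psi$ is concave and nonnegative, and it vanishes at the ends. Extend $h$ to $\mathbb R$ so that it is odd about both ends. The extension has period $2$ and is $2K$-Lipschitz. We claim that
$$h(X+Y)+h(X-Y)\le2h(X)\qquad(-\alpha\le X\le1-\alpha,\ Y\in\mathbb R).\tag{7}$$

To prove this, translate the interval to $[0,1]$. The left side is even and $2$-periodic in $Y$, so we may take $0\le Y\le1$.

- If both points $X\pm Y$ lie in $[0,1]$, then (7) is concavity.
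- If both lie outside, the left side is nonpositive.
- If only $X-Y$ lies outside, the left side equals $h(Y+X)-h(Y-X)$. By concavity this is at most $h(2X)-h(0)\le2h(X)$. The remaining case is symmetric.

By the strong Markov property and the oddness of $h$, paths which have left the interval contribute nothing to $\langle h(W(v))\rangle$. Thus $\langle h(W(v))\rangle=\langle h(W(v\wedge T_\alpha))\rangle$, and optional stopping gives
$$\varphi_\psi(\alpha,v)=\ell(0)-\langle h(W(v))\rangle\quad(v<\infty),\qquad \varphi_\psi(\alpha,\infty)=\ell(0).\tag{8}$$

### 2.2 Averaging over the spectrum

For a single spectrum, let $F_N(y)$ be the fraction of $\lambda\in[-1,1]$ at which $\delta\mathcal N(\lambda)\le\sigma y$. Let $F$ be the standard normal distribution function, and put
$$\varepsilon=\int|F_N(y)-F(y)|\,dy .$$
The integrals of a $1$-Lipschitz function against $dF_N$ and $dF$ differ by at most $\varepsilon$.

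By the central limit theorem and bounded convergence, the first two moments of $F_N(y)$ tend to $F(y)$ and $F(y)^2$. By (5), $\langle|F_N(y)-F(y)|\rangle\le C/(1+y^2)$. Hence $\langle\varepsilon\rangle\to0$.

Now take any ensemble-preserving perturbation of rank $t$. Let $\alpha t$ be the number of positive eigenvalues of $H^{(t)}-H^{(0)}$, so that $\alpha$ is random. Weyl's rule gives $-\alpha\le\Delta/t\le1-\alpha$ at all energies. For each realization we apply (7) with
$$X=\Delta/t,\qquad Y=(\delta\mathcal N^{(t)}+\delta\mathcal N^{(0)})/t .$$
This yields
$$\psi(\Delta/t)\le\ell(\Delta/t)-\tfrac12h\big(2\delta\mathcal N^{(t)}/t\big)-\tfrac12h\big(-2\delta\mathcal N^{(0)}/t\big).$$
Averaging over $\lambda$ and using (8), we find
$$\overline{\psi(\Delta/t)}\le\varphi_\psi(\alpha,V/t^2)+\frac{CK\sigma}{t}\big(\varepsilon^{(0)}+\varepsilon^{(t)}\big).\tag{9}$$

This estimate is useful when $\sigma/t$ stays bounded. When $\sigma/t\to\infty$ we use only $\psi\le\ell$, which gives
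$$\overline{\psi(\Delta/t)}\le\varphi_\psi(\alpha,\infty)+K|\overline\Delta|/t .\tag{10}$$
Here $2\overline\Delta=\operatorname{tr}\chi(H^{(0)})-\operatorname{tr}\chi(H^{(t)})$ with $\chi(x)=\max(-1,\min(x,1))$. The two traces have the same mean. Since $\chi$ is $1$-Lipschitz, the Gaussian Poincaré inequality bounds the variance of each by $1/(2\beta)$. Therefore $\langle|\overline\Delta|\rangle\le C$.

Combining the two cases, if $N,t\to\infty$ and $V/t^2\to v\in(0,\infty]$, then
$$\big\langle\,\overline{\psi(\Delta/t)}\,\big\rangle\le\langle\varphi_\psi(\alpha,v)\rangle+o(1),\tag{11}$$
uniformly over all ensemble-preserving perturbations of rank $t$.

A further bound holds for every rank. We have $|\Delta|^p\le2^{p-1}(|\delta\mathcal N^{(0)}|^p+|\delta\mathcal N^{(t)}|^p)$, so the central limit theorem and (5) give
$$\mathcal M_p(N,t)\le(1+o(1))\,V^{p/2}\langle|W(1)|^p\rangle .\tag{12}$$

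### 2.3 The first two moments

The heat kernel on $[0,1]$ with absorbing ends is
$$k_s(\alpha,\alpha')=2\sum_{n\ge1}\sin(n\pi\alpha)\sin(n\pi\alpha')\,e^{-n^2\pi^2s/2}.$$
Since $\varphi_2(\alpha,v)=\langle v\wedge T_\alpha\rangle$, integration gives
$$\varphi_2(\alpha,v)=\alpha(1-\alpha)-\frac8{\pi^3}\sum_{n\text{ odd}}\frac{\sin n\pi\alpha}{n^3}\,e^{-n^2\pi^2v/2}.\tag{13}$$
For $v>0$ its second derivative in $\alpha$ is $-2\operatorname{Prob}(T_\alpha\le v)<0$. By symmetry, $\alpha=1/2$ is the unique maximizer.

Tanaka's formula gives $\varphi_1(\alpha,v)=\int_0^vk_s(\alpha,\alpha)\,ds$. The quantity $\sqrt{2\pi s}\,k_s(\alpha,\alpha)$ is the probability that a centered Brownian bridge of duration $s$ stays in $(-\alpha,1-\alpha)$. By Anderson's inequality [19], translating a symmetric convex set cannot increase its centered Gaussian measure. So the maximum is again at $\alpha=1/2$, and
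$$\Phi_1(v)=\frac12-\frac4{\pi^2}\sum_{n\text{ odd}}\frac{e^{-n^2\pi^2v/2}}{n^2}.$$
At $v=V/t^2$ we have $e^{-\pi^2v/2}=N^{-2/(\beta t^2)}$. Thus (2) and (3) follow from (1).

## 3 A perturbation which attains the bound

The first five subsections prove the following statement. The two theorems are deduced in Section 3.6.

**Proposition.** *Fix $0<\alpha<1$ and $0<v<\infty$. Let $N,t\to\infty$ with $\liminf V/t^2>v$. Then there are ensemble-preserving perturbations of rank $t$ such that, for every $p\ge1$,*
$$\liminf\;t^{-p}\langle M_p\rangle\ge\varphi_p(\alpha,v).$$

We start two Dyson Brownian motions from the same spectrum. They receive opposite noise at long wavelengths and nearly the same noise at short wavelengths. The dividing wavelength shrinks as the final time approaches. Two levels which are about to violate the interlacing receive identical noise.

The parameters are
$$a=\lfloor\alpha t\rfloor,\qquad b=t-a,\qquad D=\frac4{\beta\pi^2},\qquad R(s)=\frac1t-s .$$
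The final time $S<1/t$ is defined by
$$D\int_0^S\frac{ds}{R(s)}=vt^2 .\tag{14}$$
Since $V=D\log N$, the hypothesis implies that for some $c>0$ and all large $N$,
$$a,b\ge1,\qquad t\le C\sqrt{\log N},\qquad N^{-1+c}\le R(s)\le1/t\quad(0\le s\le S).\tag{15}$$

### 3.1 From interlacing spectra to matrices

We set a level equal to $-\infty$ if its index is below $1$, and to $+\infty$ if its index is above $N$. It suffices to construct two spectra $x,y$, each with the eigenvalue distribution of the ensemble, such that
$$x_{i-b}<y_i<x_{i+a}\qquad(1\le i\le N).\tag{16}$$

To see this, recall the converse of Weyl's rule for rank one ([1]; [20], Section 4.3). *If a real symmetric matrix has spectrum $\mu$, and $\mu_i\le\mu_i'\le\mu_{i+1}$ for all $i$, then adding a suitable real positive semidefinite matrix of rank at most one produces the spectrum $\mu'$.*

Put $\mu_i=\max(x_i,y_i)$. The spectra $\min(\mu_i,x_{i+k})$, $k=0,\dots,a$, lead from $x$ to $\mu$ in $a$ such steps. Likewise $b$ steps lead from $y$ to $\mu$. After an orthogonal conjugation the two final matrices agree. We thus obtain real symmetric matrices $A,A'$ with spectra $x,y$ and $\operatorname{rank}(A'-A)\le t$. They can be chosen measurably, since the conditions are semialgebraic.

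Let $U$ be an independent Haar-distributed orthogonal, unitary or symplectic matrix, according to $\beta$. Then $(UAU^*,UA'U^*)$ is an ensemble-preserving perturbation of rank $t$.

### 3.2 Two coupled Dyson Brownian motions

Let $x(s)$ be the stationary solution of (6) driven by $B$. Let $y(0)=x(0)$, and let $y(s)$ solve (6) with a noise $B'$ which is defined in stages. At the starting time $s_0$ of a stage, let $d$ be the smallest spacing within $x(s_0)$ or within $y(s_0)$. The following choices are made at time $s_0$ and kept during the stage.

*(i) Locking.* A pair $(x_j,y_i)$ is *locked* if $i\in\{j-a,\,j+b\}$ and $|x_j-y_i|\le d/4$. No level belongs to two locked pairs. All other levels are *free*.

*(ii) Matching.* Put $\pi(j)=i$ for each locked pair. Complete $\pi$ to a permutation by matching the free levels of $x$ with the free levels of $y$ in increasing order. Define the permutation matrix $\Pi$ by $(\Pi w)_j=w_{\pi(j)}$.

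*(iii) Reflection.* Divide the indices of $x$ into consecutive blocks of length $L=\lfloor NR(s_0)/t\rfloor$, the last block possibly shorter. A block is *active* if it contains at least $L/2$ free indices. Let $Q$ be the orthogonal projection which replaces the free components in each active block by their mean and sets all other components to zero. The noise of $y$ is given by
$$\Pi\,dB'=(1-2Q)\,dB .\tag{17}$$

The stage ends when some level has moved by $d/10$, when $R$ has halved, or at time $S$, whichever comes first. Consequently
$$\frac{NR(s)}{2t}\le L\le\frac{2NR(s)}t .\tag{18}$$

*The ensemble is preserved.* The matrix $\Pi^{-1}(1-2Q)$ is orthogonal and predictable. Should the stages accumulate, put $dB'=dB$ after the accumulation time. By Lévy's characterization, $B'$ is a Brownian motion independent of $y(0)$. The solutions of (6) driven by $B$ and $B'$ are continuous and free of collisions on $[0,S]$. Along each path, $d$ is therefore bounded below, and so is the duration of every stage except the last. Hence there is no accumulation, and $y$ is a stationary Dyson Brownian motion on $[0,S]$.

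*The interlacing is preserved.* Condition (16) holds at time $0$. Suppose it holds at the start of a stage. A gap in (16) which is not locked exceeds $d/4$ and changes by at most $d/5$, so it stays positive. Throughout the stage, locked partners stay within $0.45\,d$ of each other, while spacings within either spectrum are at least $0.8\,d$.

Consider a locked gap $\gamma=x_{i+a}-y_i$, up to the first time at which any gap in (16) closes. By (17) the two levels receive the same noise, so $\gamma$ is differentiable. For $m\ne0$ we have $y_{i+m}\le x_{i+a+m}$, and these two points lie on the same side of $x_{i+a}$. Therefore
$$\frac1{x_{i+a}-x_{i+a+m}}-\frac1{y_i-y_{i+m}}\ \ge\ \frac1{x_{i+a}-y_{i+m}}-\frac1{y_i-y_{i+m}}\ =\ \frac{-\gamma}{(x_{i+a}-y_{i+m})(y_i-y_{i+m})}.$$
The last expression is at least $-4\gamma/d^2$, and it vanishes unless $1\le i+m\le N$. Summing over $m$ in (6) gives
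$$\dot\gamma\ge-(1+2/d^2)\gamma .$$
Locked gaps $y_i-x_{i-b}$ obey the same inequality, with $x$ and $y$ exchanged. Thus no gap can be the first to close, and (16) holds on $[0,S]$.

Let $\Delta_s$ be the counting function of $y(s)$ minus that of $x(s)$. We have $-a\le\Delta_s\le b$ everywhere. No other level lies between two locked partners, so
$$\Delta_s(x_j)\in\{-a,\,b-1\}\quad\text{if $x_j$ is locked.}\tag{19}$$

The matching satisfies a simple deterministic estimate. Join each $x_j$ to $y_{\pi(j)}$ by a segment. The locked segments are disjoint. The free levels are matched in order, so at most $|\Delta_s(\lambda)|+1$ free segments cover a generic point $\lambda$. In total at most $2t$ segments cover it. For every smooth $f$ this gives
$$\sum_j|f(x_j)-f(y_{\pi(j)})|\le2t\int|f'(\lambda)|\,d\lambda .\tag{20}$$

### 3.3 The spectral shift as a martingale

Fix an energy $\lambda_0=\cos\theta_0$ with $0<\theta_0<\pi$. The coupling does not depend on this choice. From now on constants may depend on $\theta_0$, but all estimates are uniform in $0\le s\le S$. All points $z=E+i\eta$ used below lie within $O(t^{-1/2})$ of $\lambda_0$, so (4) applies to them for large $t$.

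The harmonic extension of $\Delta_s$ to the upper half plane is
$$u_s(z)=\frac1\pi\operatorname{Im}\sum_j\big[\log(x_j-z)-\log(y_j-z)\big].$$
Write $g_x,g_y$ for the Stieltjes transforms of the two spectra, and $g$ for either one. We have $|\nabla u_s|=N|g_x-g_y|/\pi$. Both spectra are stationary, so (4) and Cauchy's formula give, for $\eta\ge1/N$,
$$\|g(z)\|_q\le C_q,\qquad\|g'(z)-g_{\rm sc}'(z)\|_q\le\frac{C_q}{N\eta^2},\qquad\|\nabla u_s(z)\|_q\le\frac{C_q}\eta .\tag{21}$$

Introduce the coordinates $z(\theta,r)=\cos(\theta-ir)$. Then $\eta=\sin\theta\sinh r$ is comparable to $r$, and
$$g_{\rm sc}=-2e^{-i\theta-r},\qquad\partial_rz=z+g_{\rm sc}/2 .$$
Let $z$ move with $\theta$ fixed and $\dot r=-1$. By Itô's formula, the drift of $\sum_j\log(x_j-z)$ is
$$-\frac N4(g_x-g_{\rm sc})^2+\Big(\frac14-\frac1{2\beta}\Big)g_x'+\frac N4g_{\rm sc}^2-N .$$
The deterministic terms cancel between $x$ and $y$. By (4) and (21), the drift of $u_s(z)$ has $L^2$ norm at most $C/(Nr^2)$.

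To write the noise term, put $f_z(x)=\eta/|x-z|^2$. Let $\mathbf f_z$ and $\tilde{\mathbf f}_z$ be the vectors with components $f_z(x_j)$ and $f_z(y_j)$, and define
$$\mathbf w_s(z)=\mathbf f_z-(1-2Q)\Pi\tilde{\mathbf f}_z .$$
Since $u_0=0$, we obtain for $t/N\le r\le R(s)$
$$\Big\|u_s(z(\theta,r))-\frac1{\pi\sqrt{\beta N}}\int_0^s\mathbf w_{s'}\big(z(\theta,r+s-s')\big)\cdot dB(s')\Big\|_2\le\frac C{Nr}.\tag{22}$$

The function $f_z$ is positive, with maximum $1/\eta$ and total variation $2/\eta$. Hence (20) gives, in the Euclidean norm,
$$|\mathbf w_s(z)-2Q\mathbf f_z|^2=|\mathbf f_z-\Pi\tilde{\mathbf f}_z|^2\le\frac{4t}{\eta^2}.\tag{23}$$
Moreover $\sum_jf_z(x_j)=N\operatorname{Im}g_x(z)$. It follows that $|\mathbf f_z|^2\le N\operatorname{Im}g_x/\eta$ and $|Q\mathbf f_z|^2\le(2/L)(N\operatorname{Im}g_x)^2$. By (18) and (21),
$$\langle|\mathbf f_z|^2\rangle\le\frac{CN}\eta,\qquad\langle|Q\mathbf f_z|^2\rangle\le CN\min\Big(\frac1\eta,\frac t{R(s)}\Big).\tag{24}$$

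The martingale which will describe the shift near $\lambda_0$ is
$$Z_s=\frac1{\pi\sqrt{\beta N}}\int_0^s\mathbf w_{s'}\big(z(\theta_0,R(s'))\big)\cdot dB(s').\tag{25}$$

### 3.4 Error estimates at short distances

We now show that $Z_s$ approximates the shift itself, without any smoothing. Write $R=R(s)$. The claim is that for $|\lambda-\lambda_0|\le2\sqrt t\,R$,
$$\Big\|\sup_{|\lambda'-\lambda|\le1/N}|\Delta_s(\lambda')-Z_s|\Big\|_2\le C\sqrt t .\tag{26}$$
Let $\lambda=\cos\theta$, so that $|\theta-\theta_0|\le C\sqrt t\,R$. We pass from $Z_s$ to $\Delta_s$ in four steps, measuring each in $L^2$.

*From $Z_s$ to $u_s(z(\theta,R))$.* By (22), $Z_s$ differs from $u_s(z(\theta_0,R))$ by $O(1)$. By the gradient bound in (21), changing $\theta_0$ to $\theta$ costs $O(\sqrt t)$.

*From $u_s(z(\theta,R))$ to $u_s(z(\theta,t/N))$.* Apply (22) to both quantities. At time $s-\tau$ the integrands are evaluated at $z_1=z(\theta,t/N+\tau)$ and $z_2=z(\theta,R+\tau)$. By Itô's isometry and (23), the mean square of the difference is at most
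$$C+\frac CN\int_0^s\Big(\big\langle|Q(\mathbf f_{z_1}-\mathbf f_{z_2})|^2\big\rangle+\frac t{(t/N+\tau)^2}\Big)d\tau .$$
The second term of the integrand contributes $O(1)$. For $\tau\le R$, (24) bounds the first term by $CN\min(1/\tau,t/R)$, which contributes $O(\log t)$.

For $\tau>R$ we have $|z_1-z_2|\le CR$, and both imaginary parts are comparable to $\tau$. For real $x$ it follows that
$$|f_{z_1}(x)-f_{z_2}(x)|\le\frac{|z_1-z_2|}{|x-z_1||x-z_2|}\le\frac{CR}\tau f_{z_2}(x).$$
The first term is then at most $CNR^2/\tau^3$, which contributes $O(1)$. Altogether this step costs $O(\sqrt{\log t})$.

*From $u_s(z(\theta,t/N))$ to $u_s(\lambda+i/N)$.* The first point has real part $\lambda+O(t^2/N^2)$ and height comparable to $t/N$. Integrating the gradient bound costs $O(\log t)$.

*From $u_s(\lambda+i/N)$ to $\Delta_s(\lambda')$.* Let $z=\lambda+i/N$ and $X=N(x-\lambda)$. The harmonic extension of the counting function of a single level $x$ takes the value $\frac12-\frac1\pi\arctan X$ at $z$. Uniformly in $|\lambda'-\lambda|\le1/N$,
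$$\mathbf 1_{x\le\lambda'}-\Big(\frac12-\frac1\pi\arctan X\Big)=-\frac1\pi\frac X{1+X^2}+O\Big(\frac1{1+X^2}\Big).$$
Summing over the levels gives $|\Delta_s(\lambda')-u_s(z)|\le C(|g_x(z)|+|g_y(z)|)$. By (21) this costs $O(1)$, and (26) is proved.

### 3.5 The growth of the variance

In this subsection $z=z(\theta_0,R)$ and $\mathbf f=\mathbf f_z$. The quadratic variation of (25) satisfies
$$d[Z]_s=D\,\omega_s\frac{ds}{R(s)},\qquad\omega_s=\frac R{4N}|\mathbf w_s(z)|^2 .\tag{27}$$
We show that $\omega_s$ is close to $1$ on the event
$$G_s=\{-a+t^{3/4}<Z_s<b-t^{3/4}\}.$$

First, $|\mathbf f|^2=\frac N2(\operatorname{Im}g_x/\eta-\operatorname{Re}g_x')$. We have $\operatorname{Im}g_{\rm sc}/\eta=2e^{-R}/\sinh R$, and $g_{\rm sc}'$ is bounded near $\lambda_0$. So (4), (15) and (21) give
$$\Big\langle\Big|\frac RN|\mathbf f|^2-1\Big|\Big\rangle\le C\Big(R+\frac1{NR}\Big)=o(1).\tag{28}$$

Next we bound the weight of the locked levels,
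$$\Lambda=\sum_{j\text{ locked}}f_z(x_j).$$
Cover $\{|x-\lambda_0|\le\sqrt t\,R\}$ by consecutive intervals $I$ of length $1/N$. If $G_s$ holds and $I$ contains a locked $x_j$, then $|\Delta_s(x_j)-Z_s|\ge t^{3/4}-1$ by (19). By (26) this has probability at most $Ct^{-1/2}$.

The number of levels of $x$ in $I$ is at most $2\operatorname{Im}g_x(\lambda_I+i/N)$, where $\lambda_I$ is the center of $I$. It is therefore bounded in $L^2$. Since $\sum_I\sup_If_z\le CN$, the Cauchy–Schwarz inequality shows that these intervals contribute at most $CNt^{-1/4}$ to $\langle\Lambda\mathbf 1_{G_s}\rangle$.

For $|x-\lambda_0|>\sqrt t\,R$ we have $f_z(x)\le Ct^{-1/2}f_{z'}(x)$ with $z'=\lambda_0+i\sqrt t\,R$. By (21) these levels contribute at most $CNt^{-1/2}$. Hence
$$\langle\Lambda\mathbf 1_{G_s}\rangle\le CNt^{-1/4}.\tag{29}$$

We can now compare $Q\mathbf f$ with $\mathbf f$, block by block. Let "osc" denote the oscillation of the components of $\mathbf f$ in a block.

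- In an active block, the sum of $|\mathbf f_j-(Q\mathbf f)_j|$ is at most $L\,\mathrm{osc}$ plus the locked weight of the block.
- In an inactive block of full length, more than half of the levels are locked. The sum is then at most $L\,\mathrm{osc}$ plus twice the locked weight.
- A short last block contributes at most $L/\eta$.

The oscillations add up to at most $2/\eta$, and every component of $\mathbf f-Q\mathbf f$ has modulus at most $1/\eta$. Therefore
$$\frac RN|\mathbf f-Q\mathbf f|^2\le\frac R{N\eta}\Big(2\Lambda+\frac{3L}\eta\Big)\le C\Big(\frac\Lambda N+\frac1t\Big).\tag{30}$$
Since $t/(NR)\to0$, the estimates (23) and (28)–(30) imply $\langle(\sqrt{\omega_s}-1)^2\mathbf 1_{G_s}\rangle=o(1)$, uniformly in $s$. Using $(1-\omega)_+\le2|1-\sqrt\omega|$ and (14), we conclude that
$$\delta:=\frac D{t^2}\int_0^S(1-\omega_s)_+\mathbf 1_{G_s}\frac{ds}{R(s)}\qquad\text{satisfies}\qquad\langle\delta\rangle\to0 .\tag{31}$$

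By the Dambis–Dubins–Schwarz theorem ([21], Chapter V), we can write $Z_s/t=W([Z]_s/t^2)$ on an enlarged probability space. Here $W$ is a Brownian motion in a filtration for which $\kappa=[Z]_S/t^2$ is a stopping time, and $\langle\kappa\rangle<\infty$.

Let $T'$ be the exit time of $W$ from $(-a/t+t^{-1/4},\,b/t-t^{-1/4})$, and put $\nu=v\wedge T'$. If $\kappa<T'$, then $G_s$ holds for all $s\le S$, and (14), (27) give $\kappa\ge v-\delta$. In every case, then, $(\nu-\kappa)_+\le\delta$. Thus
$$\big\langle|W(\nu)-W(\nu\wedge\kappa)|^2\big\rangle=\langle(\nu-\kappa)_+\rangle\to0 .\tag{32}$$

Let $\psi(X)=|X|^p$ on $[-1,1]$, continued along its tangents outside. This function is convex and Lipschitz on $\mathbb R$. We use in turn (26), optional stopping with Jensen's inequality, and (32):
$$\begin{aligned}
t^{-p}\langle|\Delta_S(\lambda_0)|^p\rangle&=\langle\psi(W(\kappa))\rangle+o(1)\\
&\ge\langle\psi(W(\nu\wedge\kappa))\rangle+o(1)\\
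&=\langle\psi(W(\nu))\rangle+o(1).
\end{aligned}$$
The ends of the interval defining $T'$ tend to $-\alpha$ and $1-\alpha$, so the last expression tends to $\varphi_p(\alpha,v)$.

This holds for every $\lambda_0\in(-1,1)$. Fatou's lemma and Section 3.1, applied to $x(S)$ and $y(S)$, now prove the Proposition. ∎

### 3.6 Comparison of the two bounds

To prove (1), it suffices to treat sequences along which $V/t^2\to v\in[0,\infty]$.

Suppose first that $v>0$. Then (11) gives $\limsup t^{-p}\mathcal M_p\le\Phi_p(v)$. The Proposition gives $\liminf t^{-p}\mathcal M_p\ge\varphi_p(\alpha,v')$ for all $0<\alpha<1$ and $0<v'<v$. By continuity, $t^{-p}\mathcal M_p\to\Phi_p(v)>0$, which is (1).

Now suppose that $v=0$. We have
$$v_0^{-p/2}\,\Phi_p(v_0)\to\langle|W(1)|^p\rangle\qquad(v_0\to0).\tag{33}$$
Indeed, optional stopping gives the upper estimate, and Brownian scaling at $\alpha=1/2$ gives the lower one. So (12) is the upper bound required in (1).

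For the lower bound, fix $v_0>0$ and put $t'=\lfloor\sqrt{V/v_0}\rfloor$. Eventually $t'\le t$, and the case already proved gives
$$\mathcal M_p(N,t)\ge\mathcal M_p(N,t')\sim V^{p/2}\,v_0^{-p/2}\,\Phi_p(v_0).$$
Letting $v_0\to0$ proves (1). The explicit forms follow from Section 2.3, and the two limiting regimes from $\Phi_2(\infty)=1/4$ and (33). This proves Theorem 1. ∎

Under the hypotheses of Theorem 2, we have $t^{-2}\langle M_2\rangle\to\varphi_2(1/2,v)$. Apply (11) with $\psi(X)=X^2$. Since $1/2$ is the unique maximizer of (13), the random fraction $\alpha$ tends to $1/2$ in probability. Hence (11) gives
$$\limsup\,\big\langle\,\overline{\psi(\Delta/t)}\,\big\rangle\le\varphi_\psi(1/2,v)$$
for every convex Lipschitz $\psi$, and for $\psi(X)=X^2$ the averages converge to the right side.

For $f\in C^2[-1,1]$, both functions $CX^2\pm f(X)$ are convex when $C$ is large. It follows that
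$$\big\langle\,\overline{f(\Delta/t)}\,\big\rangle\to\langle f(W(v\wedge T_{1/2}))\rangle .$$
This proves Theorem 2. ∎

## 4 Conclusions

We have found, to leading order for large $N$ and $t$, the largest spectral shift that a perturbation of rank $t$ can produce without changing a Gaussian ensemble. For $1\ll t\ll\sqrt{\log N}$, preserving the ensemble costs only a factor $4$ in the variance relative to Weyl's bound. The extremal shift is then close to $+t/2$ or $-t/2$ at most energies.

Redrawing all $N$ rows and columns produces the variance $(2/\beta\pi^2)\log N$. Solving $\Phi_2(v)=v/2$ numerically shows that an optimal perturbation reaches this value already at rank $t\approx0.96\sqrt{(\log N)/\beta}$. For $t\gg\sqrt{\log N}$ it reaches twice this value, and higher rank brings no further gain at leading order.

The square-root and logarithmic laws of [4] thus reflect the way in which those perturbations are chosen. They are not forced by the rank and the rigidity of the spectrum. Those perturbations act on prescribed entries, whereas ours is adapted to the eigenvalues and eigenvectors of the reference matrix.

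Two questions remain open. We have not determined the exact optimum for fixed $t$. Also, our perturbation is constructed separately for each $t$, and we do not know the optimum for walks with rank-one steps in which every intermediate matrix belongs to the ensemble. Theorem 1 gives an upper bound for such walks.
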